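# Off-Line Packet Routing Without Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that any set of packets with simple paths in an undirected network can be delivered in $O(c+d)$ steps by an off-line hot-potato schedule, where $c$ is the congestion and $d$ is the dilation. No packet waits after leaving its origin, and no packet leaves its path.

The proof rests on a general rounding theorem. Suppose that packets can be routed fractionally over time, along edge-simple paths, with bandwidth $u\ge1$. Then each whole packet can follow one of its fractional trajectories, neither leaving earlier nor arriving later, if crossing and waiting times may vary by a factor $1\pm\varepsilon$ and the bandwidth is $(1+\varepsilon)u+O(\varepsilon^{-1}\log\varepsilon^{-1})$. Packets stop only where their trajectories do. For $u=1$, bandwidth $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ suffices, and this is optimal. These bounds do not depend on the network, the path lengths, or the time horizon.

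## 1 Introduction

A routing schedule spends two resources, time and storage. Suppose that each packet has a path of at most $d$ edges, and that each edge lies on at most $c$ paths. Leighton, Maggs, and Rao [10] proved that if the paths are edge-simple, then $O(c+d)$ steps suffice, with a queue of constant size at each edge. Later work made their theorem constructive [11], simplified it [16], improved its constants [9, 14, 17], and reduced the queue size to two [17].

This paper asks whether queues are needed at all. In *hot-potato routing*, a packet that has left its origin must cross a link at every step until it is delivered. Each link carries at most one packet in each direction per step. If packets may only move forward, the time required can be polynomially larger than $c+d$ [4]. If they may be deflected, then $O((c+d)\log^3(n+N))$ steps suffice for $N$ packets in an undirected $n$-node network. This bound, due to Busch, Magdon-Ismail, and Mavronicolas [3], is the best previous one that we know for arbitrary networks.

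In Section 3 we remove the logarithmic factors for off-line schedules. For simple paths in any undirected network, there is a hot-potato schedule of length $O(c+d)$ in which each packet moves only back and forth along its own path.

The bound comes from our main result, which applies to more general routing problems. A *fluid schedule* gives each packet a probability distribution over timed, edge-simple paths, called trajectories, so that at most $u$ packets are expected on any edge at any step. This is the linear programming relaxation of packet routing. It can express choices of path, individual release times and deadlines, and a ban on waiting.

In Section 2 we show that a fluid schedule can be rounded with almost no loss. Each packet picks one of its trajectories and follows it by a private clock whose rate stays within $1\pm\varepsilon$. It leaves at the planned time, arrives no later than planned, and makes no unplanned stops. At every instant, each edge carries at most
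$$(1+\varepsilon)u+O(\varepsilon^{-1}\log\varepsilon^{-1})$$
packets. Thus, once the bandwidth is a large constant, an arbitrarily small relative margin in speed and bandwidth lets whole packets match a fluid.

For example, let each packet start at a uniformly random one of the first $\lceil c/u\rceil$ steps and never stop. The theorem then delivers all the packets by time $c/u+d$, without stops, using the speeds and bandwidth above. The theorem of [10], including its queue bound, is also a corollary.

Randomized rounding without retiming [15, 18] needs bandwidth that grows with the path length, like $\log d/\log\log d$ when $u=1$. The method of [10] avoids this growth by spreading traffic evenly in time, and it extends to sessions with steady rates [2]. A fluid schedule with deadlines can be very uneven, however. Packets with long time windows may have to pass through narrow gaps left by packets with short ones. Our rounding preserves such patterns by retiming only a sparse set of packets at each time scale. For earlier work on deadlines, see [1, 7] for line networks and [5] for on-line routing with extra capacity.

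Section 4 contains two counterexamples. One shows that our bandwidth bound for $u=1$ is optimal. The other shows that, with individual deadlines, bounds on congestion and dilation cannot replace the fluid hypothesis.

Several ingredients are borrowed. Fixing random delays one scale at a time with the Local Lemma comes from [10]. Ostrovsky and Rabani [13] also give a sparse set of troublesome packets a track of its own. We count disjoint occurrences as Erdős and Tetali do [6], and our seeds play the role of the fractional hitting sets of [9]. Storing packets by keeping them moving is the idea behind [3].

Our algorithms are centralized and off-line, and the constants are large. We do not settle the question in [10] about on-line routing with constant-size queues, and we do not treat paths that reuse edges.

## 2 Rounding a fluid schedule

A *cell* is a pair $(e,t)$, where $e$ is an edge and $t$ is an integer. It stands for the use of $e$ during the step $[t,t+1)$. A *trajectory* $\tau$ is a finite nonempty set of cells in which no edge appears twice. Its first step is $s(\tau)$, and its *width* is the largest number of its cells in one step. An ordinary trajectory has width 1, and its edges form a path when taken in order of time. The proof does not use the path structure, and Section 3 will need larger widths.

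A *fluid schedule* with bandwidths $u_e\ge1$ gives each packet a probability distribution on finitely many trajectories in $[0,T)$, such that
$$\sum_{\tau\ni(e,t)}x_\tau\le u_e\qquad\text{for every cell }(e,t).$$
Here $x_\tau>0$ is the probability of $\tau$. Trajectories of different packets are regarded as distinct.

An *$\varepsilon$-clock* for $\tau$ is a continuous, piecewise linear function $\theta$ with slopes in $[1-\varepsilon,1+\varepsilon]$, such that $\theta(t)\le t$ for all $t$ and $\theta(s(\tau))=s(\tau)$. A packet that follows $\tau$ by this clock is on $e$ during $[\theta(t),\theta(t+1))$ for each $(e,t)\in\tau$. At the instant $\theta(t)$, for real $t$, the packet is *early* if $\theta(t)<t$ and *on time* otherwise.

Our strategy is to choose the trajectories at random and let packets run early wherever an edge is overloaded. The difficulty is that a few packets traveling together can cause overloads again and again. We will identify such groups and retime them over a long interval, so that the retimed traffic is sparse at every scale.

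We use the Lovász Local Lemma in the following form. Events are determined by finitely many independent variables, and $A\sim A'$ means that they share a variable.

**Lemma 2.1 ([12, 8])** *Suppose that each of finitely many bad events $A$ has a number $z_A\in(0,1)$ with*
$$\Pr[A]\le z_A\prod_{A'\sim A,\ A'\ne A}(1-z_{A'}).$$
*Sample the variables, and repeatedly resample the variables of any bad event that holds. The expected number of resamplings is at most $\sum_A z_A/(1-z_A)$. Any event $E$ holds at some moment of this process with probability at most $\Pr[E]\prod_{A\sim E}(1-z_A)^{-1}$.* □

The hypothesis holds if every bad event has probability at most $p$, shares variables with at most $b$ others, and $3p(b+1)\le1$.

Logarithms are binary. We assume for now that $\varepsilon\le1/4$ is a power of two. Put $\ell=C\log\varepsilon^{-1}$, where $C$ is a large absolute constant divisible by 100. A *scale sequence* consists of $\Lambda_0=1$ and $\Lambda_j=2^{\lambda_j}$ for $j\ge1$, where the $\lambda_j$ are multiples of 100 and
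$$\lambda_1=\ell,\qquad \lambda_j^2\le\lambda_{j+1}\le\lambda_j^4 .$$
In particular, $\lambda_j\ge\ell^{2^{j-1}}$. For any fixed $\beta>0$, we can therefore choose $C$ so that
$$\varepsilon^{-1},\quad 2^j,\quad \lambda_j,\quad 2^{\sqrt{\lambda_j}},\quad \Lambda_{j-1}^{2^j}\ \le\ \Lambda_j^{\beta}\qquad\text{for all }j\ge1. \tag{1}$$
We use (1) freely to absorb these quantities into small powers of $\Lambda_j$.

A *$j$-block* is an interval $[i\Lambda_j,(i+1)\Lambda_j)$ with $i$ an integer. For a $j$-block $Q$, let $Q^+$ be the union of $Q$ and the two adjacent $j$-blocks.

### 2.1 A preliminary result

We first show that sparse traffic can be retimed at a cost of three units of bandwidth, however many scales are involved.

**Lemma 2.2** *Consider finitely many trajectories of width at most $1/\varepsilon$, each marked in finitely many blocks of levels $j\ge1$. Suppose that for every $j$-block $Q$,*

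*(a) each trajectory marked in $Q$ starts no later than $Q^+$ does, and*

*(b) each edge is used during $Q^+$ by at most $\Lambda_j^{1/10}$ trajectories marked in $Q$.*

*Then there are $\varepsilon$-clocks $\theta_\tau$ such that $\theta_\tau(t)<t$ throughout every block in which $\tau$ is marked, and no edge ever carries more than three early packets.*

**Proof:** We give each trajectory a forest of functions, called *shadows*. A shadow $G$ of level $j$ has a parent function $F$ and a *core* $I$, which is a $j$-block. It has the form
$$G(t)=F(t)-\varepsilon2^{-j}\max\{0,\ \Lambda_j/2-\operatorname{dist}(t,I)\}+r,$$
where $r\in\{0,\dots,H_j-1\}$ and $H_j=\varepsilon2^{-j-1}\Lambda_j$. Its *support* is the half-open interval obtained by extending $I$ by $\Lambda_j/2$ on each side. Thus $G<F$ on the core, and $G\ge F$ outside the support.

For each block in which $\tau$ is marked, create a shadow with that core and with the identity function as parent. Give every shadow of level $j\ge2$ one child for each $(j-1)$-block in its support. If a child has core $I'$, then $I'^+\subseteq I^+$.

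Let $\theta_\tau$ be the pointwise minimum of the identity and all shadows of $\tau$. Its slopes lie in $[1-\varepsilon,1+\varepsilon]$ because $\sum_j\varepsilon2^{-j}\le\varepsilon$. It is below the identity on every marked block.

Suppose that $\theta_\tau(t)<t$, and take a shadow attaining the minimum. If $t$ is outside its support, then its parent also attains the minimum. Hence some shadow attaining the minimum has $t$ in its support. This shadow has level 1, since otherwise a child would be smaller at $t$. By (a), no support contains $s(\tau)$, so $\theta_\tau$ is an $\varepsilon$-clock.

Say that a shadow $G$ of $\tau$ with core $I$ *occupies* $e$ during $[G(t),G(t+1))$ if $(e,t)\in\tau$ and $t\in I^+$. We have shown that whenever an early packet is on $e$, one of its level-1 shadows occupies $e$. It remains to choose the shifts $r$ so that the following holds for each $j$.

$(*)$ During any $(j-1)$-block, each edge is occupied by at most three shadows of level $j$.

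We work from the highest level down, choosing the level-$j$ shifts independently and uniformly. Fix an edge $e$ and a $(j-1)$-block $R$ inside a $j$-block $Q$. A shadow with parent $F$ can occupy $e$ during $R$, through a cell $(e,t)$, only if $F(t)$ is within $H_j+2$ of $R$. In that case $F(t)\in Q^+$.

If $F$ is the identity, there are five possible cores, and (b) allows at most $5\Lambda_j^{1/10}$ such shadows. Otherwise, $(*)$ at level $j+1$ allows at most nine parents. Each has at most three children whose cores $I$ satisfy $t\in I^+$. In all, at most $\Lambda_j^{0.11}$ shadows can occupy $e$ during $R$.

A trajectory uses $e$ only once, so each of these shadows does so with probability at most $(\Lambda_{j-1}+3)/H_j\le\Lambda_j^{-0.9}$. The bad event that four do so has probability at most $\Lambda_j^{-3}$. A shadow can affect at most $3\Lambda_j/\varepsilon$ edges, and at most $\Lambda_j$ blocks $R$ for each edge. Each bad event therefore shares variables with at most $\Lambda_j^{2.2}$ others, and Lemma 2.1 supplies the shifts. □

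The construction takes expected time polynomial in the size of the input and the length of the longest marked block.

### 2.2 The main result

**Theorem 2.3** *Let $0<\varepsilon\le1/4$, and consider a fluid schedule whose trajectories have width at most $1/\varepsilon$. Every packet can be assigned one of its trajectories and an $\varepsilon$-clock so that, at every instant, each edge $e$ carries at most*
$$(1+\varepsilon)u_e+O(\varepsilon^{-1}\log\varepsilon^{-1})$$
*packets. If $u_e=1$, it carries at most $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ packets. The implied constants are absolute.*

*For fixed $\varepsilon$, a randomized algorithm finds such an assignment in expected time polynomial in $T$ and the size of the fluid schedule. It selects each trajectory $\tau$ with probability at most $(1+\varepsilon)x_\tau$.*

**Proof:** It suffices to treat powers of two $\varepsilon$ and to obtain $1+O(\varepsilon)$ in place of $1+\varepsilon$. The proof contains three lemmas. We begin with two modifications of the fluid schedule.

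First, we may assume that no $u_e$ exceeds the number of packets $N$. Replace $e$ by $n_e=\lceil\varepsilon^3u_e\rceil$ parallel copies. Each packet draws one uniform $\omega\in[0,1)$ and uses copy $\lfloor\omega n_e\rfloor$ of every edge $e$. This produces polynomially many trajectories, and each copy has expected load at most $u_e/n_e\le\varepsilon^{-3}$ per step. Until the last paragraph of the proof, "edge" means one of these copies.

Second, let $A=2^{13\ell}$. Replace each trajectory by $A$ equally likely trajectories with the same cells and with *labels* $1,\dots,A$. Define the weights
$$y_\tau=(1+\varepsilon)x_\tau,\qquad y(W)=\prod_{\tau\in W}y_\tau .$$

A packet cannot run early near its start, so we classify the cells of a trajectory by their *age*, $t-s(\tau)$. Let $L_k=2^{\ell^{2^k}}$ for $k\ge0$. Cells of age less than $2L_0$ form the *initial family*. A cell with age in $[2L_k,2L_{k+1})$ belongs to the *even* or *odd family*, according to the parity of $k$.

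For the initial and even families we take $\Lambda_1,\Lambda_2,\dots$ to be $L_0,L_2,L_4,\dots$. For the odd family we take $L_0,L_1,L_3,L_5,\dots$. In each case there is a gap:
$$\text{for }j\ge2,\text{ no cell of the family has age in }\big[\,2\cdot2^{\sqrt{\lambda_j}},\ 2\Lambda_j\big). \tag{2}$$

Fix one family. A trajectory *owns* those of its cells that are in the family. It is *present* in a $j$-block $Q$ if it owns a cell in $Q$. It is *young* in $Q$ if it owns a cell in $Q$ of age less than $2\Lambda_j$. It is *old* in $Q$ if it is present and not young. We will mark trajectories only where they are old, which guarantees condition (a) of Lemma 2.2.

For a cell $z$, let $g$ be the least positive integer that is at least the sum of $y_\tau$ over the owners of $z$. Let $K(z)$ be the least integer $K>g$ such that
$$\prod_{i=g+1}^{K}\frac gi\le\Lambda_1^{-30}.$$
Each factor with $i\ge(1+\varepsilon)g$ is at most $2^{-\varepsilon}$, and for $g\le2$ the product is at most $2^{K+1}/K!$. Hence
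$$K(z)\le(1+\varepsilon)g+30\ell/\varepsilon+1,\qquad\text{and}\qquad K(z)=O(\ell/\log\ell)\ \text{ if }g\le2. \tag{3}$$

The first lemma provides certificates, of small total weight, that a cell is overloaded.

**Lemma 2.4** *For each cell $z$ there is a collection of sets of at most $K(z)$ owners of $z$, called seeds, such that any $K(z)$ owners include a seed. For every $\tau$, the sum of $y(W\setminus\{\tau\})$ over the seeds $W\ni\tau$ at $z$ is at most $\Lambda_1^{-12}$.*

**Proof:** Write $K=K(z)$ and $k=K-g$. We choose a collection $\mathcal T$ of $k$-sets of labels such that every $K$-set of labels contains one of them. Among any collection of $K$-sets, some $k$-set lies in at least a $\binom Kk/\binom Ak$ fraction. Choosing greedily therefore gives
$$|\mathcal T|\le(1+K\ln A)\binom Ak\Big/\binom Kk .$$
A seed is either two owners with the same label, or $k$ owners whose labels form a member of $\mathcal T$. Any $K$ owners include a seed. The weights of the owners with a given label sum to at most $g/A$. The required sum is therefore at most
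$$\frac gA+|\mathcal T|\Big(\frac gA\Big)^{k-1}\le\frac gA+A(1+K\ln A)\prod_{i=g+1}^K\frac gi\le\Lambda_1^{-12}.\qquad\square$$

For a $j$-block $Q$ and an edge $e$, let $X(Q,e)$ be the set of trajectories that are present in $Q$ and use $e$ during $Q^+$. The cell that uses $e$ may belong to any family. By (1),
$$\sum_{\tau\in X(Q,e)}y_\tau\le\Lambda_j^{1.1},\qquad |\{e:\tau\in X(Q,e)\}|\le\Lambda_j^{1.1}\ \text{ for each }\tau. \tag{4}$$

Put $\sigma_j=\Lambda_j^{1/100}$. We define *witnesses* recursively. A witness in a 1-block is a seed at a cell in that block. A witness in a $(j+1)$-block $Q$ is *based at* a $j$-block $Q'\subset Q$ and an edge $e$, and is one of the following.

1. A *pile*: a set of $\Lambda_j^2$ members of $X(Q',e)$.
2. A *star*: the union of $\sigma_j$ pairwise disjoint witnesses in $Q'$, each intersecting $X(Q',e)$.

All members of a witness in a $j$-block are present in that block. There are at most $\sigma_j$ of them, since $K(z)\le\sigma_1$ and $\sigma_j^2\le\Lambda_j^2\le\sigma_{j+1}$.

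**Lemma 2.5** *For every $j$-block $Q$ and trajectory $\tau$, the sum of $y(W\setminus\{\tau\})$ over the witnesses $W\ni\tau$ in $Q$ is at most $\Lambda_j^{-10}$.*

**Proof:** For $j=1$, sum Lemma 2.4 over the at most $\Lambda_1^{1.1}$ cells of $\tau$ in $Q$.

Now let $Q$ be a $(j+1)$-block. There are at most $\Lambda_{j+1}$ choices of $Q'$. With $h=\Lambda_j^2$, the bounds (4) show that the piles contribute at most
$$\Lambda_{j+1}\,\Lambda_j^{1.1}\,\frac{\Lambda_j^{1.1(h-1)}}{(h-1)!}\le\Lambda_{j+1}^2\,2^{-h}\le\Lambda_{j+1}^{-11}.$$

For a star, first choose the constituent witness containing $\tau$. By induction this contributes a factor of at most $\Lambda_j^{-10}$, and it leaves at most $\sigma_j\Lambda_j^{1.1}$ choices of $e$. Each other constituent contains a member of $X(Q',e)$, so it contributes a factor of at most $\Lambda_j^{1.1}\Lambda_j^{-10}$. Since $\sigma_j\ge2\lambda_j^3$, the stars contribute at most
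$$\Lambda_{j+1}\Lambda_j^{-8\sigma_j}\le\Lambda_{j+1}^{-11}.\qquad\square$$

A witness in $Q$ is *fatal* if all its members are young in $Q$. The next lemma shows that fatal witnesses are the only obstacle to a good marking.

**Lemma 2.6** *Let $S$ contain at most one trajectory per packet. In polynomial time we can either find a fatal witness contained in $S$, or mark members of $S$ in blocks where they are old so that*

*(i) each cell $z=(e,t)$ has fewer than $K(z)$ owners in $S$ that are not marked in any block containing $t$, and*

*(ii) for every $j$-block $Q$ and edge $e$, at most $\sigma_j^4$ members of $X(Q,e)$ are marked in $Q$.*

**Proof:** We maintain lists of witnesses contained in $S$, all initially empty. Each 1-block has a seed list. Each larger block has a star list and a pile list. The lists of a block are *above* those of the smaller blocks inside it, and its pile list is above its star list.

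A list *marks* those members of its witnesses that are old in its block. A member of $S$ is *available* to a list if it is marked neither by that list nor by any list above it.

We only insert a witness into a list when all its members are available to that list. If the witness is fatal, we stop and report it. Otherwise we add it, and delete from the lists below every witness that contains one of its old members. This preserves two invariants:

- The witnesses in one list have nonempty, pairwise disjoint sets of old members.
- No member of a listed witness is marked by a list above it.

We may assume that $T\ge\Lambda_1$. In the rules below, $Q'$ is a $j$-block with $j\ge1$ and $\Lambda_j\le T$, and $Q$ is the $(j+1)$-block containing it. We repeatedly use the first rule that applies anywhere.

1. If $X(Q',e)$ has $2\Lambda_j^2$ members available to the pile list of $Q$, choose $\Lambda_j^2$ of them that are all old in $Q$ or all young in $Q$. Insert this pile.
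2. If $\sigma_j^3$ witnesses in the lists of $Q'$ intersect $X(Q',e)$, choose $\sigma_j$ of them that are pairwise disjoint. Insert their union into the star list of $Q$.
3. If a cell $z$ has $K(z)$ owners available to the seed list of its 1-block, insert a seed contained among them.

No trajectory is old in a block longer than $T$, so the lists of such blocks stay empty.

To justify Rule 2, we claim that *when Rule 1 does not apply, a trajectory belongs to at most $\sigma_j$ listed witnesses of any $j$-block.* For $j=1$, either the family is initial and the list is empty, or every present trajectory is old and the listed seeds are disjoint.

Consider a $(j+1)$-block $Q$. A trajectory that is old in $Q$ belongs to at most one of its listed witnesses. A young trajectory $\tau$ belongs to no listed pile. By (2), it owns a cell in $Q$ of age less than $2\cdot2^{\sqrt{\lambda_{j+1}}}\le\Lambda_{j+1}$. Every cell that it owns in $Q$ then has age less than $2\Lambda_{j+1}$, and hence, by (2) again, less than $2\cdot2^{\sqrt{\lambda_{j+1}}}$. So $\tau$ is present in at most that many $j$-blocks $Q'\subset Q$.

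Fix one such $Q'$, and call two trajectories adjacent if they lie in a common set $X(Q',e)$. The sets $X(\cdot,e)$ of smaller blocks inside $Q'$ are contained in those of $Q'$. By induction, a witness in $Q'$ therefore induces a connected graph of diameter at most $2^j-1$. A star based at $Q'$ has diameter less than $2^{j+1}$.

All members of listed stars of $Q$ are available to its pile list. Since Rule 1 does not apply, (4) shows that the graph on these available trajectories has degree less than $\Lambda_j^4$. Each listed star that is based at $Q'$ and contains $\tau$ has its own old member within distance $2^{j+1}$ of $\tau$. Summing over $Q'$, the number of listed stars containing $\tau$ is at most
$$2\cdot2^{\sqrt{\lambda_{j+1}}}\,\Lambda_j^{2^{j+3}}\le\sigma_{j+1}.$$
This proves the claim.

In Rule 2, each witness thus intersects at most $\sigma_j^2$ listed witnesses of $Q'$, counting itself. We can choose $\sigma_j$ disjoint ones greedily. Their members are available to the star list of $Q$ by the second invariant.

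To bound the running time, give a listed seed value 1. In a $j$-block with $j\ge2$, give a listed star value $\Lambda_j^3$ and a listed pile value $\Lambda_j^5$. A trajectory that is old in a block is old in every smaller block inside it where it is present. It therefore lies in at most one witness of each lower list. Hence an insertion in a $j$-block deletes at most $\sigma_j\Lambda_j$ witnesses, whose total value is less than the value inserted. Every insertion increases the total value, which is an integer bounded by $O(NT^6)$.

When no rule applies, Rule 3 gives (i). By Rule 2, fewer than $\sigma_j^3$ listed witnesses of a $j$-block $Q$ intersect $X(Q,e)$. Each has at most $\sigma_j$ members, which gives (ii). □

We now choose one trajectory per packet, independently according to $x$. For each fatal witness $W$, in any of the three families, whose members belong to distinct packets, let the bad event be that all of $W$ is chosen. Set $z_W=y(W)$.

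A trajectory is young in at most three blocks of each level. By Lemma 2.5, the bad events involving any one packet therefore satisfy
$$\sum z_W\le(1+\varepsilon)\cdot3\cdot3\cdot2\Lambda_1^{-10}\le\varepsilon/2 .$$
The product of $1-z_W$ over these events is at least $1/(1+\varepsilon)$. The event for $W$ involves $|W|$ packets and has probability $z_W(1+\varepsilon)^{-|W|}$. Thus the hypothesis of Lemma 2.1 holds.

We run Lemma 2.6 for each family. Whenever it reports a fatal witness, we resample the packets of that witness and begin the marking again. By Lemma 2.1, the expected number of resamplings is at most $N$, and each $\tau$ is finally selected with probability at most $(1+\varepsilon)x_\tau$.

The initial family produces no marks. The marks of each of the other two families satisfy the hypotheses of Lemma 2.2. Apply that lemma to each family, and give each packet the minimum of its two clocks. This is again an $\varepsilon$-clock. A packet that is early under the minimum is early, at the same place and instant, under one of the two clocks. So an edge carries at most six early packets.

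A packet that is on time on $e$ at an instant $t$ owns the cell $(e,\lfloor t\rfloor)$ in one family, and is marked in no block containing $t$. By (i), fewer than $K(e,\lfloor t\rfloor)$ such packets come from each family.

Finally, we return to the original edges. At a cell of one copy of $e$, the three values of $g$ sum to at most $(1+\varepsilon)u_e/n_e+3$. By (3), all $n_e$ copies together carry at most
$$(1+\varepsilon)^2u_e+n_e\cdot O(\ell/\varepsilon)=(1+O(\varepsilon))u_e+O(\varepsilon^{-1}\log\varepsilon^{-1})$$
packets. If $u_e=1$, then $n_e=1$ and $g\le2$, and (3) gives the sharper bound. □

## 3 An $O(c+d)$-step hot-potato schedule

We now reduce the bandwidth to one and make every crossing take exactly one step. The network is undirected, and $c$ is the largest number of paths that use any link.

**Theorem 3.1** *Any set of packets with simple paths of congestion $c$ and dilation $d$ in an undirected network has a hot-potato schedule of length $O(c+d)$ in which each packet uses only links of its own path. The schedule can be found off-line in expected polynomial time.*

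**Proof:** Let $w$ be a large even constant. Cut each path into *segments* of $w$ links, the last possibly shorter. Each packet chooses $s$ uniformly from $\{0,\dots,c-1\}$ and holds all links of its $i$th segment at step $s+i-1$. Taking links as the edges, this is a fluid schedule of bandwidth 1 and width at most $w$.

Apply Theorem 2.3 with $\varepsilon=1/w$. At most $B=O(\log w)$ packets hold any link at any instant. Call the segment that a packet holds at time $r/2$ its *current segment* in *round* $r$. There are at most $2(c+d)$ rounds. Each segment is held for time at least $3/4$, so none is skipped.

Next we reserve places to park. A *bay* consists of two consecutive links of a path. Whenever a packet's current segment is not its last, divide that segment into $w/2$ bays and choose one at random.

We want the bays of different packets to be link-disjoint if they are chosen for the same round or for consecutive rounds. Each candidate bay conflicts with at most $6B$ others. The event that a given conflicting pair is chosen has probability $4/w^2$, and shares variables with at most $6wB$ other such events. Since $B=O(\log w)$, Lemma 2.1 applies when $w$ is large enough.

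A packet parked in a bay $a$–$v$–$b$ makes repeated two-step *excursions* from its center $v$, going either to $a$ and back or to $b$ and back. In round $r$, each packet with a current segment walks along its path to the center of its new bay. It starts from the center of its previous bay, or from its origin if it has not yet left. If its current segment is its last, it walks to its destination instead and is delivered.

The walk and both bays lie in the packet's *zone*, the union of its current segments in rounds $r-1$ and $r$. Each zone shares a link with at most $4wB$ others. We can therefore color the zones of a round with $(4wB)^2+1$ colors so that two zones of the same color neither share a link nor both share links with a third zone.

Give each color a phase of $2w+2$ steps. A packet of that color begins its walk in the second or third step of the phase, at a moment when it is at its center or origin. It walks without interruption for at most $2w$ steps, and then parks or is delivered.

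Two walking packets never conflict, because their zones are link-disjoint. Two parked packets never conflict, because their bays are link-disjoint.

It remains to direct the excursions. No packet walks in the first step of a phase, so an excursion overlaps the walks of only one phase. By the coloring, at most one walker can use the bay during the excursion. That walker blocks the excursion to $a$ only by crossing from $v$ to $a$ in the first step, or from $a$ to $v$ in the second. In either case it is at $a$ between the two steps. To block the excursion to $b$, it would have to be at $b$ at that moment. One of the two excursions is therefore free, and the parked packet takes it.

Each round lasts a constant number of steps, so the schedule has length $O(c+d)$. □

Theorem 2.3 also extends the constant-size queues of [10] to fluid schedules with bounded waiting.

**Corollary 3.2** *Consider a fluid schedule of bandwidth 1 with ordinary trajectories, each waiting at most $h$ steps between consecutive edges. On a network faster by an absolute constant factor, there is a store-and-forward schedule with edge queues of size $O(h+1)$ in which each packet takes the path of one of its trajectories, leaving no earlier and arriving no later.*

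**Proof:** Apply Theorem 2.3 with $\varepsilon=1/4$, and let $B=O(1)$ be the resulting bandwidth. Every crossing contains an interval $[i/4,(i+1)/4)$ with $i$ an integer. Assign it to one such interval, and divide each interval into $B$ fast steps, one for each crossing assigned there.

A packet leaves the queue of $e$ within $O(h+1)$ original steps of the start of its crossing of $e$. Only $O(B(h+1))$ crossings of $e$ start in a period of that length. □

Uniformly random starting times with $h=0$ give the theorem of [10]. We also note that the bound on selection probabilities in Theorem 2.3 carries over to costs. If each packet pays a nonnegative, nondecreasing function of its arrival time, then the expected total cost after rounding is at most $1+\varepsilon$ times that of the fluid schedule.

## 4 Counterexamples to stronger statements

### 4.1 Counterexample for smaller bandwidth

The bound for $u=1$ in Theorem 2.3 cannot be improved, even if packets may wait and may disregard the timing of their trajectories.

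**Observation 4.1** *For all sufficiently small $\varepsilon$, there are packets with prescribed edge-simple paths and a common time window that have a nonstop fluid schedule of bandwidth 1, but for which every schedule within that window with crossing times at least $1-\varepsilon$ needs bandwidth $\Omega(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$.*

**Proof:** There are $n$ packets and $D=4n^{n+2}$ shared edges $e_1,\dots,e_D$. Divide these edges into $4n^2$ consecutive groups of $n^n$. Give each $e_i$ a vector $v_i\in\{0,\dots,n-1\}^n$, so that every vector occurs in every group.

Each path has $d=2nD+1$ edges, numbered from 0. Packet $p$ uses $e_i$ at position $2ni-v_i(p)$, and its other edges are private. The time window is $[0,d+n-1]$. Uniform starting times in $\{0,\dots,n-1\}$ give a nonstop fluid schedule of bandwidth 1. Take $n$ as large as possible subject to $\varepsilon d\le1/8$, so that $n=\Theta(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$.

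In any schedule, write the time at which $p$ enters position $k$ as $(1-\varepsilon)k+a_p(k)$. The function $a_p$ is nondecreasing, with values in $[0,n)$. Hence the $n$ functions $\lfloor4a_p\rfloor$ change fewer than $4n^2$ times in all, and there is a group on which every one of them is constant.

In that group, take the edge $e_i$ with $v_i(p)=\lfloor a_p\rfloor$ for all $p$. Packet $p$ enters it at time
$$(1-\varepsilon)2ni+\varepsilon v_i(p)+(a_p-\lfloor a_p\rfloor).$$
For at least $n/4$ packets, the last term lies in the same quarter of $[0,1)$. These packets enter within time $3/8$ of one another, so they are all on $e_i$ together. □

### 4.2 Counterexample for congestion and dilation with deadlines

One might hope to replace the fluid schedule by two simpler conditions. Each path should fit in its packet's time window. Also, for every edge $e$ and time interval $J$, at most $|J|$ packets with windows inside $J$ should use $e$. These conditions fail to give a constant bound even on a line.

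**Observation 4.2** *On a line with $n=2^k$ edges, there are packets satisfying both conditions such that, in every schedule respecting their windows, at least $k/2$ packets enter some edge within one step.*

**Proof:** Number the edges $0,\dots,n-1$. For every dyadic interval $[a,b)\subseteq[0,n)$ of length at least 2, create $(b-a)/2$ packets with path $a,\dots,b-1$ and window $[a,b]$. Every path fits in its window. Each edge lies in one dyadic interval of each length, so the second condition follows by summing a geometric series.

Suppose that a packet enters edge $i$ at time $t_i$. We have $t_a\ge a$ and $t_{b-1}<b$. The first $i$ with $t_i<i+1$ therefore satisfies $t_i\in[i,i+1)$. There are $kn/2$ packets and $n$ edges, so at least $k/2$ packets enter some edge $i$ during $[i,i+1)$. □
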